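\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fma}{{\small {\tt fma}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\br}{\mathrm{br}}

\title{The Limits of Hessian Chain Bracketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumann and Burela accumulate the Hessian of a composite function by choosing a
best bracketing of the composition. We compare bracketing with arbitrary
arithmetic straight-line programs, for dense elemental derivatives with
independent entries. In terms of the number $S$ of input and output entries,
their operation count can reach the order of $S^{4/3}$. We show that the best
possible worst-case exponent is exactly $\omega(2,1,1)/3\le 25/24$, where
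$\omega$ is the exponent of rectangular matrix multiplication. One explicit
bracketing attains it, and needs only $O(S^{1+\eps})$ operations for
scalar-valued functions. However, bracketing is optimal on every chain, up to
subpolynomial factors, if and only if $\omega(2,1,1)=3$. Otherwise there are
chains of at most four layers whose Hessian is polynomially cheaper than the
Hessian of any two consecutive layers. These results extend to every fixed higher
order. If the current upper bounds on $\omega$ are tight, as recently announced,
then the worst-case loss due to bracketing for Hessians in dimensions up to $n$
lies between $\Omega(n^{1/200})$ and $O(n^{1/8+\eps})$.
\end{abstract}

\section{Motivation and Introduction} \label{sec:1}

Let
\begin{equation} \label{eq:chain}
F=F_q\circ F_{q-1}\circ\cdots\circ F_1,\qquad
F_i:\R^{n_{i-1}}\rightarrow\R^{n_i},\qquad q\ge2,
\end{equation}
be a chain of smooth {\em elemental functions}, or {\em layers}. As in \cite{NB}
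we write $F_{[i,j)}\equiv F_i\circ\cdots\circ F_{j+1}$, with the empty composition
being the identity. The derivatives of the layers at the relevant points are
given. The Hessian of the chain is
\begin{equation} \label{eq:hess}
F''=\sum_{j=1}^q F'_{[q,j)}\cdot F''_j\cdot F'_{[j-1,0)}\otimes F'_{[j-1,0)}\;.
\end{equation}
Here the factor on the left of $F''_j\in\R^{n_j\times n_{j-1}\times n_{j-1}}$ is
contracted with its output index, and the two factors on the right with its two
input indices.

In {\sc Hessian Chain Bracketing}, Naumann and Burela \cite{NB} evaluate $F''$ by
applying
\begin{equation} \label{eq:two}
(G\circ K)''=G'\cdot K''+G''\cdot K'\otimes K'
\end{equation}
along a bracketing of Equation~(\ref{eq:chain}). They select the bracketing by
dynamic programming, counting the fused multiply-add (\fma) operations of
classical matrix products. This leaves room for improvement in two places. The
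products could be computed differently, and bracketing itself could be given up.
We study how much can be gained in each. Since \cite{NB} also proposes bracketing
for higher derivatives, we treat any fixed order $p\ge2$. Hessians are the case
$p=2$.

A {\em program} is a straight-line program with operations $+,-,\times$ and real
constants. Its cost is its number of operations. An \fma\ counts as two.

\begin{defn}[{\sc Dense Derivative Accumulation}]
The inputs are the entries of the tensors $F_i^{(r)}$ for $1\le i\le q$ and
$1\le r\le p$. They are independent variables, apart from the symmetry of
$F_i^{(r)}$ in its $r$ input indices. Let $\opt(F)$ be the least cost of a program
that computes $F^{(p)}$.
\end{defn}

\begin{defn}[{\sc Bracketed Accumulation}]
A program follows a bracketing of Equation~(\ref{eq:chain}) if it computes
$F^{(p)}_{[i,j)}$ for every bracketed subchain, including $F$ itself. It may do so
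in any way. Let $\br(F)$ be the least cost of a program that follows some
bracketing.
\end{defn}

We measure an instance by its size and by its largest dimension,
$$
S\equiv n_qn_0^p+\sum_{i=1}^q n_in_{i-1}^p\;,\qquad n\equiv\max_i n_i\;.
$$
Let $\omega(a,b,c)$ be the exponent for multiplying an
$\lceil N^a\rceil\times\lceil N^b\rceil$ matrix by an
$\lceil N^b\rceil\times\lceil N^c\rceil$ matrix. We call $(a,b,c)$ the
{\em format} of this product. Extending the bound $\omega(1,1,1)\le9/4$ of
\cite{O94}, Uzna\'nski \cite{Uz} and Amanov, van den Berg and Zuiddam \cite{ABZ}
(see also \cite{Li}) proved that for $a\ge b\ge c>0$
\begin{equation} \label{eq:W}
\omega(a,b,c)\le W(a,b,c)\equiv a+b+\frac{\max\{0,\;c(a+b)-ab\}^2}{4abc}\;.
\end{equation}
Our results are governed by the constant
$$
\Delta\equiv\omega(p,1,1)-(p+1),\qquad 0\le\Delta\le\frac1{4p}\;.
$$

\begin{theorem} \label{thm:1}
Fix $p\ge2$ and $\eps>0$. With constants that depend only on $p$ and $\eps$, the
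following hold.
\begin{enumerate}
\item[(a)] Every chain satisfies $\br(F)=O(S^{1+\Delta/(p+1)+\eps})$ and
$\br(F)=O(n^{\Delta+\eps}\cdot\opt(F))$.
\item[(b)] If some $n_i$ equals one, in particular if $F$ is scalar-valued, then
$\br(F)=O(S^{1+\eps})$.
\item[(c)] Every chain satisfies $\opt(F)=\Omega(S)$. There are two-layer chains
with $S\rightarrow\infty$ and $\opt(F)\ge S^{1+\Delta/(p+1)-o(1)}$.
\end{enumerate}
\end{theorem}

Thus bracketing has the best possible worst-case exponent. For Hessians this
exponent is $\omega(2,1,1)/3\le25/24$. Our main result says when bracketing is
also optimal on every individual chain.

\begin{theorem} \label{thm:2}
Fix $p\ge2$. If $\Delta=0$, then $\br(F)=O(n^\eps\cdot\opt(F))$ for all chains and
every $\eps>0$. If $\Delta>0$, then there are a constant $\gamma>0$ and chains with
$q\le4$ and arbitrarily large $n$ such that
$$
\br(F)\;\ge\;\min_{0<j<q}\opt(F_{j+1}\circ F_j)\;\ge\;n^\gamma\cdot\opt(F)\;.
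$$
\end{theorem}

The first inequality holds for every chain, because every bracketing has an
innermost pair of layers. The second says that the derivative of the whole chain is
cheaper than that of any such pair. No implementation of
Equation~(\ref{eq:two}) can remove this loss.

Lower bounds matching Equation~(\ref{eq:W}) have recently been announced
\cite{Otight,Rtight}; see also the account in \cite{kwise}. We have not checked
their proofs, and we state them as a hypothesis:
\begin{equation} \label{eq:T}
\omega(a,b,c)=W(a,b,c)\quad\text{for all }a\ge b\ge c>0. \tag{T}
\end{equation}
Theorems~\ref{thm:1} and~\ref{thm:2} do not use (\ref{eq:T}). Under (\ref{eq:T}) we
have $\Delta=1/(4p)$. The exponent of Hessian accumulation is then exactly $25/24$,
and bracketing loses a polynomial factor at every order $p\ge2$. The loss can also
be made explicit. We say that a chain has {\em shape} $(x_0,\ldots,x_q)$ if
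$n_i=p\lceil N^{x_i}\rceil$, where $N\rightarrow\infty$.

\begin{theorem} \label{thm:3}
Let $p=2$ and assume {\rm(\ref{eq:T})}.
\begin{enumerate}
\item[(a)] For the shape $(0.87,\,0.92,\,1,\,0.8,\,0.786)$ we have
$\opt(F)=O(N^{2.8666})$, while the Hessian of any two consecutive layers costs
$\Omega(N^{2.8716})$. Hence $\br(F)=\Omega(n^{1/200}\cdot\opt(F))$.
\item[(b)] For the shape $(0.77,\,0.86,\,1,\,0.7)$ we have $\opt(F)=O(N^{2.7275})$.
A bracketing that evaluates Equation~(\ref{eq:two}) by way of the tensor
$G''\cdot K'$, as in the cost model of \cite{NB}, costs $\Omega(N^{2.7661})$ with
any algorithms for the products. It loses a factor $\Omega(n^{1/26})$.
\end{enumerate}
\end{theorem}

In both senses the loss is never more than $O(n^{1/8+\eps})$, by the algorithm
behind Theorem~\ref{thm:1}.

\paragraph*{Example} Let $p=2$ and $(n_0,n_1,n_2,n_3)=(k,k^2,k^3,1)$, so that
$S=\Theta(k^7)$. With classical products both bracketings take $\Theta(k^8)$ \fma.
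One of them forms $F''_3\cdot F'_2$, and the other forms $F''_2\cdot F'_1$.
Equation~(\ref{eq:hess}) takes only $O(k^7)$ \fma\ if we start its second summand
with $F'_3\cdot F''_2$ and its third with $F''_3\cdot(F'_2\cdot F'_1)$. The two
summands prefer different bracketings.

This conflict is the source of all our separations. Yet the example says nothing
about general programs: by Theorem~\ref{thm:1}(b), fast products bring the cost of
a bracketing down to $O(k^{7+\eps})$. A separation that survives needs a
vector-valued function. It also needs lower bounds for Equation~(\ref{eq:two}),
whose second term is trilinear. We do not know the exponent of that term, and the
proof of Theorem~\ref{thm:2} is arranged to work whatever its value.

\medskip
The closest earlier work is \cite{NB}, from which we take the problem and the
notation. The hardness results in \cite{NB,Nau08,Ben} concern the search for an
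optimal accumulation, whereas we bound its cost. Working outward from the smallest
dimension is a classical heuristic for matrix chains \cite{Chin,HS} and is related
to interface contraction \cite{Hov}. Combining elemental Hessians with adjoints on
one side and tangents on the other is standard in algorithmic differentiation
\cite{GW,GM}. Fast evaluation of multilinear maps is studied in \cite{AKK,Brand}.
All bounds on matrix multiplication that we use are due to others. We know of no
earlier comparison of Hessian chain bracketing with unrestricted programs.

Section~\ref{sec:2} gives the algorithm and proves Theorem~\ref{thm:1}.
Section~\ref{sec:3} analyzes the two chains of Theorem~\ref{thm:3}.
Section~\ref{sec:4} lists what remains open. Theorem~\ref{thm:2} is proved in
Section~\ref{app} of the appendix.

\section{Bracketing from the Bottleneck} \label{sec:2}

We use the following standard facts; see \cite{LR} and \cite[Section~2]{Orect}. A
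product of format $(a,b,c)$ has optimal cost $N^{\omega(a,b,c)+o(1)}$, over the
reals as over the complex numbers. The function $\omega$ is symmetric,
nondecreasing, continuous, convex and homogeneous of degree one. It satisfies
$\omega(a,b,c)\ge\omega(a,b,0)=a+b$. The upper bound $O(N^{\omega(a,b,c)+\eps})$ is
uniform over formats in $[0,1]^3$, since these can be rounded up to a finite grid.

\begin{lemma} \label{lem:omega}
\begin{enumerate}
\item[(a)] If $a+b=a'+b'$ and $\max(a,b)\le\max(a',b')$, then
$\omega(a,b,c)\le\omega(a',b',c)$.
\item[(b)] If $c<c'$ and $\omega(a,b,c')>a+b$, then $\omega(a,b,c)<\omega(a,b,c')$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the point $(a,b,c)$ is a convex combination of $(a',b',c)$ and $(b',a',c)$.
In (b), the function $t\mapsto\omega(a,b,t)-a-b$ is convex, vanishes at $0$, and is
positive at $c'$.
\end{proof}

Choose $s$ with $n_s$ minimal. The {\em bottleneck bracketing} consists of the
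steps
\begin{align*}
F_{[s,j-1)}&=F_{[s,j)}\circ F_j &&\text{for } j=s-1,\ldots,1,\\
F_{[j,s)}&=F_j\circ F_{[j-1,s)} &&\text{for } j=s+2,\ldots,q,\\
F&=F_{[q,s)}\circ F_{[s,0)} &&\text{if } 0<s<q.
\end{align*}
Each step composes some $K:\R^k\rightarrow\R^d$ with some
$G:\R^d\rightarrow\R^m$. Its size is $\sigma\equiv md^p+dk^p+mk^p$.

\begin{lemma} \label{lem:step}
The derivatives of $G\circ K$ up to order $p$ can be computed from those of $G$ and
$K$ at cost $O(\sigma^{1+\Delta/(p+1)+\eps})$. If one of $m,d,k$ equals one, the
cost is $O(\sigma^{1+\eps})$.
\end{lemma}

\begin{proof}
Fa\`a di Bruno's formula reads
\begin{equation} \label{eq:faa}
(G\circ K)^{(r)}=\sum_{\pi}G^{(|\pi|)}\cdot\bigotimes_{I\in\pi}K^{(|I|)}\;.
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\ldots,r\}$, and the factor for the
block $I$ carries the input indices numbered by $I$. Contract the factors one at a
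time. Suppose that the current block has $c\ge1$ elements, the earlier blocks have
$b$ elements in total, and $a$ further blocks remain. Then $a+b+c\le p$, and we
multiply an $md^ak^b\times d$ matrix by a $d\times k^c$ matrix. The number of
products depends only on $p$, and adding the results costs $O(\sigma)$.

The point $(\mu,\nu,\kappa)\equiv(\log_\sigma m,\log_\sigma d,\log_\sigma k)$ lies
in the polytope
$$
P=\{(\mu,\nu,\kappa)\ge0:\;\mu+p\nu\le1,\;\;\nu+p\kappa\le1,\;\;\mu+p\kappa\le1\}\;.
$$
The product costs $O(\sigma^{f+\eps})$, where
$f\equiv\omega(\mu+a\nu+b\kappa,\;\nu,\;c\kappa)$ is convex on $P$. Any two of the
three arguments add up to at most one on $P$. Hence $f\le1$ wherever $\nu=0$ or
$\kappa=0$. Only two vertices of $P$ have $\nu,\kappa>0$.

If $\mu=0$ at such a vertex, then the third constraint is slack, and the vertex is
$(0,\,1/p,\,(p-1)/p^2)$. There
$$
p\cdot f\le\omega\Big(p-c,\;1,\;c\cdot\frac{p-1}{p}\Big)\;.
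$$
The right-hand side is convex in $c$ and equals $p$ for $c=p$. It also equals $p$
for $c=1$, because the last term of Equation~(\ref{eq:W}) vanishes at
$(p-1,\,1,\,(p-1)/p)$. So $f\le1$ at this vertex, and therefore on the whole face
$\mu=0$. This proves the second claim.

If $\mu>0$, then the vertex is $(1,1,1)/(p+1)$. There Lemma~\ref{lem:omega}(a)
gives
$$
(p+1)\cdot f\le\omega(p+1-c,\,1,\,c)\le\omega(p,1,1)=p+1+\Delta\;.
$$
This proves the first claim.
\end{proof}

The lower bounds come from problems embedded in a single step. Splitting the index
ranges into blocks takes care of the symmetry of the derivative tensors.

\begin{lemma} \label{lem:embed}
Let $G\circ K$ have shape $(a,b,c)$. After fixing some of its inputs, any program
for $(G\circ K)^{(p)}$ computes each of the following.
\begin{enumerate}
\item[(a)] A general matrix product of format $(c,b,pa)$.
\item[(b)] The contraction $T\cdot B_1\otimes\cdots\otimes B_p$. Here $T$ is a
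general tensor with one output index of range $\lceil N^c\rceil$ and $p$ input
indices of range $\lceil N^b\rceil$, and the $B_t$ are independent general
$\lceil N^b\rceil\times\lceil N^a\rceil$ matrices.
\item[(c)] If $a\le b$, a general matrix product of format $(c+(p-1)a,\,b,\,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the input coordinates of $K$ into $p$ equal blocks $I_1,\ldots,I_p$, and those
of $G$ into $p$ equal blocks $J_1,\ldots,J_p$.

(a) Set $G^{(r)}=0$ for $r\ge2$. The output becomes $G'\cdot K^{(p)}$. The entries
of $K^{(p)}$ with input indices in $I_1\times\cdots\times I_p$ are distinct
variables.

(b) Set $K^{(r)}=0$ for $r\ge2$ and $K'=\mathrm{diag}(B_1,\ldots,B_p)$. Let $T$ be
the part of $G^{(p)}$ with the first $\lceil N^c\rceil$ output indices and with
input indices in $J_1\times\cdots\times J_p$. Its entries are distinct variables.
The contraction appears among the outputs with input indices in
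$I_1\times\cdots\times I_p$.

(c) In (b), let each of $B_2,\ldots,B_p$ be an identity matrix padded with zero
rows. What remains is the product of a reshaped part of $T$ with $B_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We begin with (c). Put $S_j\equiv n_jn_{j-1}^p$. The tensor $F_j^{(p)}$ has at least
$S_j/p!$ distinct entries. Each of them occurs in $F^{(p)}$, and no entry of
$F^{(p)}$ is an input, so each of them is an operand of some operation. Also,
$F^{(p)}$ has at least $n_qn_0^p/p!$ distinct entries, as the summand
$F'_{[q,1)}\cdot F_1^{(p)}$ shows. Each of these is the result of some operation.
An operation has two operands and one result, so $3\cdot\opt(F)\ge S/p!$. For the
shape $(1,1,1)$ we have $S=\Theta(N^{p+1})$, and Lemma~\ref{lem:embed}(a) gives
$\opt(F)\ge N^{p+1+\Delta-o(1)}$.

Now use the bottleneck bracketing. Since $n_s$ is minimal, its three kinds of steps
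have sizes at most $S_{j+1}+2S_j$, $\;2S_j+S_{j-1}$ and $3n_qn_0^p$, respectively.
The first kind involves only $S_1,\ldots,S_s$, and the second only
$S_{s+1},\ldots,S_q$. Hence the sizes $\sigma$ of all steps add up to at most $3S$.
For $\rho\ge1$ we get $\sum\sigma^\rho\le(3S)^\rho$, so Lemma~\ref{lem:step} yields
the first bound in (a). Since $\sigma\le3n^{p+1}$, we also get
$\sum\sigma^\rho\le3S\cdot(3n^{p+1})^{\rho-1}$. With $S=O(\opt(F))$ this yields the
second bound, after rescaling $\eps$. Every step has $n_s$ among its three
dimensions, so (b) follows from the second claim of Lemma~\ref{lem:step}.
\end{proof}

\paragraph*{Example} The two case studies in \cite{NB} are the chain with
dimensions $(2,5,1,3,2)$ and an eleven-layer surrogate of the LIBOR market model. In
both, the bracketing found there by dynamic programming is the bottleneck
bracketing, with $s=2$ and $s=1$, respectively.

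\section{Case Studies} \label{sec:3}

This section proves Theorem~\ref{thm:3}. Let $p=2$, and consider the shape
$(l,v,1,w,m)$ with $0<l\le v\le1$ and $0<m\le w\le1$. We evaluate
Equation~(\ref{eq:hess}) summand by summand. All Jacobians of subchains cost
$O(N^{9/4+\eps})$. For $j\le2$ we contract the output index of $F''_j$ first. For
$j\ge3$ we contract its input indices first. The products have the following
formats:
\begin{align*}
j=1:&\quad (m,v,2l);\\
j=2:&\quad (m,1,2v),\quad (m+v,v,l),\quad (m+l,v,l);\\
j=3:&\quad (w+1,1,l),\quad (w+l,1,l),\quad (m,w,2l);\\
j=4:&\quad (m+w,w,l),\quad (m+l,w,l).
\end{align*}
Each of them is entrywise at most $(m,1,2v)$ or at most $(w+1,1,l)$. Adding the
summands costs $O(N^{m+2l})$. Therefore $\opt(F)=O(N^{E+\eps})$ with
\begin{equation} \label{eq:E}
E=\max\{9/4,\;\omega(2v,1,m),\;\omega(w+1,1,l)\}\;.
\end{equation}
The same bound with $w=m$ holds for the three-layer shape $(l,v,1,m)$. In that case
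the last product for $j=3$ and the products for $j=4$ are omitted.

\begin{table}[t]
\centering
\caption{Values of Equation~(\ref{eq:W}), Rounded to Six Decimals}
\label{tab:1}
\medskip
\begin{tabular}{|l l c|}
\hline
role & format & $W$\\
\hline
\multicolumn{3}{|c|}{shape $(0.87,\,0.92,\,1,\,0.8,\,0.786)$}\\
\hline
upper bound, summand $j=2$ & $(1.84,\,1,\,0.786)$ & \bf 2.866595\\
upper bound, summand $j=3$ & $(1.8,\,1,\,0.87)$ & 2.864575\\
embedded in $(F_2\circ F_1)''$ & $(1.87,\,0.92,\,0.87)$ & 2.873466\\
embedded in $(F_3\circ F_2)''$ & $(1.84,\,1,\,0.8)$ & \bf 2.871696\\
embedded in $(F_4\circ F_3)''$ & $(2,\,0.8,\,0.786)$ & 2.871756\\
\hline
\multicolumn{3}{|c|}{shape $(0.77,\,0.86,\,1,\,0.7)$}\\
\hline
upper bound, summand $j=2$ & $(1.72,\,1,\,0.7)$ & 2.727030\\
upper bound, summand $j=3$ & $(1.7,\,1,\,0.77)$ & \bf 2.727433\\
embedded in $F''_2\cdot F'_1$ & $(1.86,\,0.86,\,0.77)$ & 2.769693\\
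embedded in $F''_3\cdot F'_2$ & $(1.7,\,1,\,0.86)$ & \bf 2.766157\\
\hline
\end{tabular}
\end{table}

\paragraph*{Four layers} For the shape in Theorem~\ref{thm:3}(a),
Equations~(\ref{eq:W}) and~(\ref{eq:E}) give $E<2.8666$; see Table~\ref{tab:1}. Apply
Lemma~\ref{lem:embed}(c) to $F_2\circ F_1$, and Lemma~\ref{lem:embed}(a) to
$F_3\circ F_2$ and $F_4\circ F_3$. Up to the order of the arguments, this gives the
three embedded formats in the upper half of the table. Under (\ref{eq:T}) each has an
exponent above $2.8716$. Since $n=2N$, part (a) follows.

\paragraph*{Three layers} For the shape in Theorem~\ref{thm:3}(b) we get $E<2.7275$.
A bracketing of the stated kind computes $F''_2\cdot F'_1$ or $F''_3\cdot F'_2$ in its
innermost step. If $G\circ K$ has shape $(a,b,c)$, then
$$
[G''\cdot K']_{\delta,\beta_1,\alpha}
=\sum_{\beta_2}[G'']_{\delta,\beta_1,\beta_2}\,[K']_{\beta_2,\alpha}
$$
contains a general product of format $(c+b,b,a)$. To see this, restrict $\beta_1$ to
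the block $J_1$ from the proof of Lemma~\ref{lem:embed}, and set the rows of $K'$
outside $J_2$ to zero. This gives the two embedded formats in the lower half of the
table. Under (\ref{eq:T}) both have exponents above $2.7661$. Since
$2.7661-2.7275>1/26$, part (b) follows. \qed

\medskip
Hypothesis (\ref{eq:T}) was used only at the five embedded formats. The two upper
bounds hold without it.

\section{Conclusion and Outlook} \label{sec:4}

For dense chains, fast products lower the worst-case exponent of bracketed Hessian
accumulation to $\omega(2,1,1)/3$, and no program has a smaller one. For
scalar-valued functions, bracketing is optimal on every chain up to a factor $S^\eps$.
For vector-valued functions it is optimal in this sense only if $\omega(2,1,1)=3$.
That equality would give $\omega(3,3,2)\le\omega(2,1,1)+\omega(1,2,1)=6$. So the
single inequality $\omega(1,1,2/3)>2$, which is much weaker than (\ref{eq:T}), already
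implies that bracketing loses a polynomial factor.

All these statements are asymptotic, and we make no claim about run times at practical
sizes. The exact exponent of the worst-case loss remains open. Under (\ref{eq:T}) it
lies between $1/200$ and $1/8$ for Hessians. A natural next step is to decide whether
$G''\cdot K'\otimes K'$ can be computed with a smaller exponent than that of two
successive matrix products.

\appendix

\section{Complexity Analysis} \label{app}

We prove Theorem~\ref{thm:2}. The case $\Delta=0$ is contained in
Theorem~\ref{thm:1}(a). The argument for $\Delta>0$ uses neither Equation~(\ref{eq:W})
nor (\ref{eq:T}). It distinguishes whether the contraction of
Lemma~\ref{lem:embed}(b) is as cheap as the matrix product embedded in it. If it is, a
four-layer chain gives the separation. If it is not, a three-layer chain does.

\subsection{The Exponent of the Contraction}

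Let $w,u,l>0$. Let $T$ have an output index of range $\lceil N^w\rceil$ and $p$ input
indices of range $\lceil N^u\rceil$. Let $B_1,\ldots,B_p$ be
$\lceil N^u\rceil\times\lceil N^l\rceil$ matrices. All entries are independent. If $C_N$
is the least cost of computing $T\cdot B_1\otimes\cdots\otimes B_p$, we put
$$
\tau(w,u,l)\equiv\limsup_{N\rightarrow\infty}\,\log_N C_N\;.
$$

\begin{lemma} \label{lem:tau}
The function $\tau$ is nondecreasing, homogeneous of degree one, and continuous.
Moreover:
\begin{enumerate}
\item[(a)] If $u\ge l$, then
$\omega(w+(p-1)l,u,l)\le\tau(w,u,l)\le\omega(w+(p-1)u,u,l)$.
\item[(b)] If $\tau(w,u,l)>w+pu$ and $l'>l$, then $\tau(w,u,l')>\tau(w,u,l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows by padding with zeros. Replacing $N$ by $\lceil N^\theta\rceil$
gives $\tau(\theta w,\theta u,\theta l)\le\theta\tau(w,u,l)$ for all $\theta>0$. The same
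inequality for $1/\theta$ gives equality.

A large contraction can be split into blocks along all of its $2p+1$ indices. Adding the
result of one block to the output costs no more than computing that result. Hence
\begin{equation} \label{eq:block}
\tau(w+r,\,u+s,\,l+t)\le\tau(w,u,l)+r+ps+pt\qquad(r,s,t\ge0),
\end{equation}
which proves continuity. Likewise, constant factors in the dimensions do not change the
exponent.

The lower bound in (a) is the substitution in the proof of Lemma~\ref{lem:embed}(c). For
the upper bound, contract the $B_t$ one at a time. For (b), put $\theta=l'/l>1$.
Homogeneity and Equation~(\ref{eq:block}) give
$$
\theta\tau(w,u,l)=\tau(\theta w,\theta u,l')\le\tau(w,u,l')+(\theta-1)(w+pu)\;.
$$
Thus $\tau(w,u,l')-\tau(w,u,l)\ge(\theta-1)\big(\tau(w,u,l)-w-pu\big)>0$.
\end{proof}

\subsection{Evaluation by Summands}

The next lemma extends the schedule of Section~\ref{sec:3} to order $p$.

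\begin{lemma} \label{lem:sum}
Let $F$ have shape $(x_0,\ldots,x_q)$ with positive entries and $x_q\le x_0$. Put
$h=\max_ix_i$. Suppose that
$$
E\ge h\cdot\omega(p-1,1,1),\qquad E\ge\omega(px_0,h,x_q),
$$
and that each $j=2,\ldots,q$ satisfies at least one of the conditions
\begin{align}
E&\ge\tau(x_j,x_{j-1},x_0), \tag{in}\\
E&\ge\max\{\omega(px_{j-1},x_j,x_q),\;\tau(x_q,x_{j-1},x_0)\}. \tag{out}
\end{align}
Then $\opt(F)\le N^{E+o(1)}$.
\end{lemma}

\begin{proof}
Put $A_j=F'_{[q,j)}$ and $D_j=F_{[j,0)}$. Apply Equation~(\ref{eq:faa}) to
$D_j=F_j\circ D_{j-1}$ and separate the partitions with one block and with $p$ blocks:
$$
D_j^{(p)}=F'_j\cdot D_{j-1}^{(p)}+F_j^{(p)}\cdot(D'_{j-1})^{\otimes p}+R_j\;.
$$
Here $R_j$ collects the partitions with $1<|\pi|<p$. It vanishes if $p=2$ or $j=1$.
Unrolling the recurrence gives
$$
F^{(p)}=\sum_{j=1}^qA_j\cdot F_j^{(p)}\cdot(D'_{j-1})^{\otimes p}
+\sum_{j=2}^qA_j\cdot R_j\;.
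$$
There is a constant number of summands, and adding them has exponent $x_q+px_0\le E$.

Call a product {\em minor} if its format is entrywise at most $h\cdot(p-c,1,c)$ for some
$1\le c\le p-1$. By Lemma~\ref{lem:omega}(a), its exponent is at most
$h\cdot\omega(p-1,1,1)\le E$. All $A_j$ can be computed by minor products. So can all
$D_j^{(r)}$ with $r<p$, by contracting the factors in Equation~(\ref{eq:faa}) one at a
time as in Lemma~\ref{lem:step}.

Consider the $j$th summand of the first sum. For $j=1$ it is a single product of format
$(x_q,x_1,px_0)$. Under (in), we contract the input indices first and finish with a
product of format $(x_q,x_j,px_0)$. These products have exponent at most
$\omega(px_0,h,x_q)$. Under (out), we multiply by $A_j$ first and then contract the
input indices. In all cases the exponent is at most $E$.

Now consider the term of $A_j\cdot R_j$ that belongs to a partition $\pi$. It has a block
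of size $c$ with $2\le c\le p-1$, which we contract last. The product
$A_j\cdot F_j^{(|\pi|)}$ is minor because $|\pi|\le p-1$. The contractions with the other
blocks are minor too, because the postponed block contributes one index in place of
$c\ge2$. The last product has format
$$
(x_q+(p-c)x_0,\;x_{j-1},\;cx_0)\;.
$$
Its first and third arguments add up to $x_q+px_0$. Both are at most $px_0$, since
$x_q\le x_0$. By Lemma~\ref{lem:omega}(a), its exponent is at most
$\omega(px_0,h,x_q)\le E$.
\end{proof}

\subsection{The Separation}

Assume $\Delta>0$. Then $\omega(p,1,1)$ exceeds $p+1$. By Lemma~\ref{lem:omega}(b) it also
exceeds $\omega(p-1,1,1)$. By continuity we can fix $\eta\in(0,1)$ such that
\begin{equation} \label{eq:box}
\omega>(1+\eta)\cdot\max\{p+1,\;\omega(p-1,1,1)\}
\end{equation}
everywhere on the box
$$
Q=[p(1-\eta),\,p(1+\eta)]\times[1-\eta,\,1+\eta]^2\;.
$$
On $Q$ any two arguments add up to at most $(1+\eta)(p+1)$. So by
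Lemma~\ref{lem:omega}(b), $\omega$ is strictly increasing in each argument on $Q$.

In each of the two cases below we construct a shape with $x_q<x_0=1$ and $h\le1+\eta$,
and a number $E$ that is at least some value of $\omega$ on $Q$. The first requirement of
Lemma~\ref{lem:sum} then holds by Equation~(\ref{eq:box}).

Put $u_0=1+\eta$. Lemma~\ref{lem:tau}(a) gives $\tau(1,u_0,1)\ge\omega(p,u_0,1)$.

\paragraph*{Case 1: $\tau(1,u_0,1)=\omega(p,u_0,1)$.}
Let $E$ be this common value. Since $p\ge2$, strict monotonicity and
Lemma~\ref{lem:omega}(a) give
$$
\omega(pu_0,1,1)>\omega(p+\eta,1,1)\ge\omega(p,u_0,1)=E\;.
$$
Choose $m\in[1-\eta,1)$ so close to one that $\omega(pu_0,1,m)>E$. Since
$\omega(p,u_0,m)<E$, we can then choose $v\in(1,u_0]$ so close to one that
$\omega(pv,u_0,m)<E$. Let $F$ have shape
$$
(1,\;v,\;u_0,\;1,\;m)\;.
$$
The second requirement of Lemma~\ref{lem:sum} is $E\ge\omega(p,u_0,m)$, which holds. Layer
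$2$ satisfies (out), by the choice of $v$ and because $\tau(m,v,1)\le\tau(1,u_0,1)=E$.
Layers $3$ and $4$ satisfy (in), because $\tau(m,1,1)\le\tau(1,u_0,1)=E$. Hence
$\opt(F)\le N^{E+o(1)}$.

By Lemma~\ref{lem:embed}(a), the three pairs of consecutive layers contain products with
the exponents
$$
\omega(p,u_0,v),\qquad\omega(pv,u_0,1),\qquad\omega(pu_0,1,m)\;.
$$
The first two exceed $E$ by strict monotonicity, and the third by the choice of $m$.

\paragraph*{Case 2: $\tau(1,u_0,1)>\omega(p,u_0,1)$.}
By continuity, choose $m\in[1-\eta,1)$ with $\tau(m,u_0,1)>\omega(p,u_0,m)$. For
$u\in[1,u_0]$ define the continuous function
$$
g(u)=\tau(m,u,1)-\omega(p,u,m)\;.
$$
We have $g(u_0)>0$. Lemmas~\ref{lem:tau}(a) and~\ref{lem:omega}(a) give
$$
\tau(m,1,1)\le\omega(m+p-1,1,1)\le\omega(p,1,m)\;,
$$
so $g(1)\le0$. The difference $\omega(p,u,1)-\omega(p,u,m)$ is continuous and positive on
$[1,u_0]$. Let $\delta>0$ be its minimum. By the intermediate value theorem there is
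$u\in(1,u_0]$ with $0<g(u)<\delta$. Then $E\equiv\tau(m,u,1)$ satisfies
$$
\omega(p,u,m)<E<\omega(p,u,1)\;.
$$
Choose $v\in(1,u]$ so close to one that $\omega(pv,u,m)<E$. Let $F$ have shape
$$
(1,\;v,\;u,\;m)\;.
$$
The second requirement of Lemma~\ref{lem:sum} is $E\ge\omega(p,u,m)$, which holds. Layer
$2$ satisfies (out), by the choice of $v$ and because $\tau(m,v,1)\le\tau(m,u,1)=E$. Layer
$3$ satisfies (in) by the definition of $E$. Hence $\opt(F)\le N^{E+o(1)}$.

By Lemma~\ref{lem:embed}(a), the pair $F_2\circ F_1$ contains a product with exponent
$\omega(p,u,v)\ge\omega(p,u,1)>E$. By Lemma~\ref{lem:embed}(b), the pair $F_3\circ F_2$
contains a contraction with exponent $\tau(m,u,v)$. Equation~(\ref{eq:box}) gives
$$
\tau(m,u,1)>\omega(p,u,m)>(1+\eta)(p+1)\ge m+pu\;.
$$
So Lemma~\ref{lem:tau}(b) applies, and $\tau(m,u,v)>\tau(m,u,1)=E$.

\paragraph*{End of the proof.}
In both cases $\opt(F)\le N^{E+o(1)}$, and there is $\xi>0$ such that every pair of
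consecutive layers contains a problem with exponent above $E+2\xi$. The lower bounds for
matrix products hold for all large $N$. At most one pair relies on $\tau$, and its lower
bound holds for infinitely many $N$. So for infinitely many $N$,
$$
\min_{0<j<q}\opt(F_{j+1}\circ F_j)\ge N^{E+2\xi}\ge N^{\xi}\cdot\opt(F)\;.
$$
Since $n\le N^2$ for large $N$, we may take $\gamma=\xi/2$. Finally, a program that follows
a bracketing computes $(F_{j+1}\circ F_j)^{(p)}$ for some $j$. Setting the inputs of the
other layers to zero turns it into a program for that pair. Hence $\br(F)$ is at least the
minimum above. \qed

\end{document}
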